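\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{thmIntro}{Theorem}
\renewcommand{\thethmIntro}{\Alph{thmIntro}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SC}{\mathbb{SC}}
\newcommand{\ssm}{\smallsetminus}
\newcommand{\eps}{\varepsilon}

\title{Many seeds and prescribed faces for rays of the submodular cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Loho, Padrol and Poullot build rays of the $(n+1)$st submodular cone from pairs of rays of the $n$th one, obtaining one ray for each \emph{seed} of the pair. We show that the maximum number of seeds of a pair is $(n-O(\log n))2^{n-1}$. The proof rests on a method for prescribing faces of rays. For $n\ge3$ and $k\ge4n^2$, every lattice deformed permutahedron of positive dimension in $[0,k]^n$ is an iterated top face of an indecomposable one with $\log_2\log_2k+O(1)$ more coordinates, and this is optimal up to the additive constant. The same method shows that the monoid of integer submodular functions on $n$ elements has $2^{\Theta(4^n)}$ minimal generators, modulo modular functions.
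\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The submodular functions on the subsets of $[n]$ form a polyhedral cone $\SC_n$, studied since Edmonds~\cite{Edm}. Its elements describe the \emph{deformed $n$-permutahedra}, the polytopes in $\R^n$ with all edges parallel to vectors $e_i-e_j$~\cite{Pos}. Modulo modular functions, its rays are spanned by the \emph{irreducible} functions, which correspond to the Minkowski indecomposable polytopes. Let $t_n$ be the number of rays.

Nguyen showed that connected matroids give rays~\cite{Ngu}. Haiman and Yao gave doubly exponential bounds on $t_n$ and bounded the size of the integers needed to describe a ray~\cite{HY}; see Csirmaz~\cite{Csi} for more on the latter problem. Loho, Padrol and Poullot~\cite{LPP} proved that $2^{2^{n-2}}\le t_n\le n^{2^n}$ for large $n$.

Their lower bound is inductive. Given two indecomposable deformed $n$-permutahedra $\mathsf P$ and $\mathsf Q$, they look for an indecomposable deformed $(n+1)$-permutahedron whose \emph{top} and \emph{bottom} faces, where the last coordinate is smallest and largest, are translates of $\lambda\mathsf P$ and $\mathsf Q$. They find one for each of finitely many dilation factors $\lambda$, the \emph{seeds} of the pair. A pair that has a seed is \emph{fertile}. For $n=3$ each fertile pair has exactly one seed, and their recursion uses one seed per pair throughout.

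This leaves two questions about the reach of the construction. How many rays can a single pair produce? And can faces be prescribed when they are not indecomposable themselves? Among arbitrary polytopes the second question is answered by taking a pyramid, but pyramids do not in general respect the edge directions.

\subsection{Results}
We answer the first question asymptotically. Let $\Lambda_n$ be the maximum number of seeds of a pair of rays of $\SC_n$.

\begin{thmIntro}[Theorem~\ref{thm:seeds}]\label{A}
We have $\Lambda_n=(n-O(\log n))\,2^{n-1}$.
\end{thmIntro}

Thus $(1-o(1))\,n2^{n-1}$ different rays of $\SC_{n+1}$ can share, up to dilation and translation, the same indecomposable top and bottom faces. The upper bound is immediate, and the content of the theorem is the construction. The \emph{typical} number of seeds, which is asked for in~\cite{LPP}, remains open.

For the second question, say that a deformed $n$-permutahedron is a \emph{$c$-fold top face} of a deformed $(n+c)$-permutahedron if it is obtained, up to translation, by passing to the top face $c$ times.

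\begin{thmIntro}[Corollary~\ref{cor:sharp} and Theorem~\ref{thm:fans}]\label{B}
Let $n\ge3$, and let $\mathsf P$ be a deformed $n$-permutahedron other than a point.
\begin{enumerate}
\item If $\mathsf P$ is a lattice polytope in $[0,k]^n$, where $k\ge4n^2$, then it is a $c$-fold top face of an indecomposable deformed permutahedron with $c\le\log_2\log_2k+O(1)$. For all such $n$ and $k$, some $\mathsf P$ requires $c\ge\log_2\log_2k-6$.
\item In all cases, $\mathsf P$ is normally equivalent to a $c$-fold top face of an indecomposable deformed permutahedron with $c\le2\log_2n+O(1)$.
\end{enumerate}
\end{thmIntro}

All implied constants in this paper are absolute. The closest earlier statement that we know is \cite[Theorem~3.3]{LPP}, which gives $c=1$ when $\mathsf P$ is already indecomposable.

Both theorems come from encoding a system of linear equations in the submodular inequalities that a function satisfies with equality. The encoding costs only a bounded number of new coordinates. The resulting function need not be irreducible. It is enough that its summands are all proportional on the part that we wish to prescribe, because one of its irreducible summands then does the job.

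The encoding also preserves integrality. Let $z_n$ be the number of lattice deformed $n$-permutahedra of positive dimension, up to translation, that are not the Minkowski sum of two lattice polytopes of positive dimension. This is the size of the Hilbert basis of $\SC_n$ modulo its lineality.

\begin{thmIntro}[Theorem~\ref{thm:hilbert}]
We have $z_n=2^{\Theta(4^n)}$.
\end{thmIntro}

So $\log_2\log_2z_n=2n+O(1)$, whereas $\log_2\log_2t_n\le n+\log_2\log_2n$ by~\cite{LPP}. This result is independent of Section~\ref{sec:seeds}, and we prove it in Appendix~\ref{sec:hilbert}.

\section{Local systems and prescribed faces}\label{sec:tools}

In this section we set up the encoding and deduce Theorem~\ref{B}. We work with set functions, since the equations we need are easiest to read there.

\subsection{Tight squares and rigidity}
Let $E$ be a finite set, and abbreviate $S\cup\{i\}$ to $Si$. For $f\colon2^E\to\R$ and distinct $i,j\notin S$, put
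\[
\partial_if(S)=f(Si)-f(S),\qquad \Delta_{ij}f(S)=\partial_if(S)-\partial_if(Sj).
\]
The sets $S,Si,Sj,Sij$ form a \emph{square} with \emph{directions} $i,j$ and \emph{slack} $\Delta_{ij}f(S)$. The square is \emph{tight} if its slack is zero. The function $f$ is submodular if all slacks are non-negative, and modular if they all vanish. We allow $f(\varnothing)\ne0$, and write $f\equiv g$ when $f-g$ is modular. The words increasing and decreasing are meant in the weak sense.

The polytope of a submodular $f$ is the base polytope of $f-f(\varnothing)$. Adding a modular function translates it. Passing to the top face amounts to restricting $f$ to the sets that avoid the last element.

Let $L(f)$ be the space of functions whose slack vanishes on every tight square of $f$. This is the linear span of the smallest face of the submodular cone containing $f$. Hence a non-modular submodular $f$ is irreducible if and only if every $g\in L(f)$ satisfies $g\equiv\lambda f$ for some $\lambda\in\R$. Two submodular functions have normally equivalent polytopes if and only if they have the same tight squares.

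We will use the following facts about $g\in L(f)$ without further comment. The restriction of $g$ to an interval of $2^E$ belongs to the space $L$ of the restriction of $f$. In particular, $g$ is modular on every interval on which $f$ is modular. If $S\subseteq S'$ and $\partial_if(S)=\partial_if(S')$, then $\partial_ig(S)=\partial_ig(S')$, as one sees by summing slacks along a chain. Finally, irreducibility is preserved by complementing the argument, and by adding elements on which the function does not depend.

\begin{definition}
A submodular function $F$ is \emph{rigid} on a family $\mathcal U$ of sets if every $g\in L(F)$ agrees on $\mathcal U$ with a multiple of $F$ plus a modular function.
\end{definition}

\begin{lemma}\label{lem:extract}
If $F$ is rigid on $\mathcal U$ and agrees with no modular function on $\mathcal U$, then some irreducible function agrees with $F$ on $\mathcal U$.
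\end{lemma}

\begin{proof}
Write $F\equiv\sum_kG_k$ with all $G_k$ irreducible. Slacks are non-negative, so $G_k\in L(F)$. Thus $G_k$ agrees on $\mathcal U$ with $\lambda_kF$ plus a modular function, and $\sum_k\lambda_k=1$. Choose $k$ with $\lambda_k>0$, subtract that modular function from $G_k$, and divide by $\lambda_k$.
\end{proof}

We also need two ways of producing submodular functions. A \emph{down-set} is a family closed under taking subsets.

\begin{lemma}\label{lem:build}
\leavevmode
\begin{enumerate}
\item[(a)] A function on a down-set, with non-negative slack on all squares in the down-set, extends to a submodular function. If it takes integer values, the extension can be chosen to do so too.
\item[(b)] Let $d$ be submodular on $2^{R\sqcup E}$. Let $G\colon2^E\to\R$ be non-negative and increasing, and suppose that $d(R\cup\cdot)-G$ is submodular. Then subtracting $G(S\cap E)$ from $d(S)$ for all $S\supseteq R$ leaves a submodular function.
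\end{enumerate}
\end{lemma}

\begin{proof}
For (a), go through the remaining sets in order of size. Give each a sufficiently negative integer value to satisfy the squares of which it is the largest set.

For (b), only squares whose largest set contains $R$ change. If no direction is in $R$, the new slack is a slack of $d(R\cup\cdot)-G$. If one direction is in $R$, the slack grows by a derivative of $G$. If both are, it grows by a value of $G$.
\end{proof}

\subsection{Local systems}

\begin{definition}
A \emph{local system} of \emph{width} $r$ on $2^B$ has $r$ unknown functions $s_p\colon2^B\to\R$, indexed by a set $U$. One index $o\in U$ is the \emph{output}. Write $s_X=\sum_{p\in X}s_p$ for $X\subseteq U$. There are two kinds of equations.
\begin{enumerate}
\item \emph{Sum equations.} For each $Z\subseteq B$ there are at most $r$ equations $s_I(Z)=s_J(Z)$, where $I,J\subseteq U$ are disjoint and may depend on $Z$.
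\item \emph{Copy equations.} For each $p\in U$ there is an increasing function $\phi_p\colon2^B\to\Z_{\ge0}$, and $s_p(Z)=s_p(Zi)$ is required whenever $\phi_p(Z)=\phi_p(Zi)$. Such an edge of the cube is \emph{flat} for $\phi_p$.
\end{enumerate}
\end{definition}

For example, $\phi_p=0$ makes $s_p$ constant. The choice $\phi_p(Z)=|Z|$ imposes nothing, and is our default. An equation $s_q(Z)=2s_p(Z)$ can be written using one more unknown that duplicates $s_p$.

The next proposition is our main tool. Its proof uses truncated modular functions, whose extremality was studied by Rosenm\"uller and Weidner~\cite{RW}.

\begin{proposition}\label{prop:realize}
Consider a local system of width $r$ on $2^B$. Let $E=B\sqcup U\sqcup\{a,e\}\sqcup Y$ with $|Y|=2r$. For $g\colon2^E\to\R$, define $\sigma(g)=(\sigma_p)_{p\in U}$ by
\[
\sigma_p(Z)=\Delta_{ap}\,g(Ze)\qquad(Z\subseteq B).
\]
Let $s$ be a non-negative solution of the system such that $-s_o$ is submodular. Then there is a submodular function $F$ on $2^E$ such that:
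\begin{enumerate}
\item $\sigma(F)=s$, and $F=-s_o$ on $2^B$;
\item for every $g\in L(F)$, the tuple $\sigma(g)$ solves the system, and $g\equiv-\sigma_o$ on $2^B$.
\end{enumerate}
If $s$ takes integer values, then $F$ can be chosen to do so too.
\end{proposition}

\begin{proof}
\emph{The function.} To each $y\in Y$ we attach functions $\eta_y(X,Z)$ and $\psi_y(Z)$, where $X\subseteq U$ and $Z\subseteq B$. The first $r$ elements of $Y$ handle the sum equations. If $y$ is the $k$th of them and the $k$th equation at $Z$ is $s_I(Z)=s_J(Z)$, set
\[
\eta_y(X,Z)=\max\bigl(0,\ s_{X\cap(I\cup J)}(Z)-s_I(Z)\bigr),\qquad\psi_y(Z)=|Z|.
\]
A missing equation is read as $I=J=\varnothing$. The other $r$ elements correspond to the indices $p\in U$. For the one corresponding to $p$, set
\[
\eta_y(X,Z)=s_{X\cap\{p\}}(Z),\qquad\psi_y=\phi_p.
\]
In both cases $\eta_y$ is non-negative and supermodular in $X$, and $0\le\partial_q\eta_y\le s_q(Z)$ for all $q\in U$.

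For $S\subseteq E$, write $X=S\cap U$ and $Z=S\cap B$, and let $\chi_i$ be the indicator of $i\in S$. Take an integer $K_0$ that bounds all the $\eta_y$, and put
\[
h_y(S)=(1-\chi_a)\,\eta_y(X,Z)+K_0\chi_a+K_0\psi_y(Z).
\]
This function is non-negative and increasing. Indeed, along an edge of $2^B$ either $\psi_y$ grows by at least $1$, or the edge is flat and $\eta_y$ does not change, because $s$ satisfies the copy equations.

On the down-set $\{S:|S\cap Y|\le1\}$, define
\begin{align*}
F(S)={}&(\chi_a+\chi_o-1)\,s_o(Z)-\chi_a\,s_X(Z)-\chi_e\sum_{y\in S\cap Y}h_y(S)\\
&-K_1\bigl(\chi_e+|X\ssm\{o\}|\bigr)|Z|^2-K_2\bigl(\chi_a+\chi_e+|X|\bigr)|Z|,
\end{align*}
where $K_1$ and then $K_2$ are sufficiently large integers. Note that
\begin{equation}\label{eq:slices}
F(Z)=-s_o(Z),\quad\text{and $F(Za)$, $F(Zo)$, $F(Zao)$ are modular in $Z$.}
\end{equation}

\emph{Submodularity.} We sort the squares by their directions.
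\begin{itemize}
\item One direction is $y\in Y$. The slack is non-negative because $\partial_yF=-\chi_eh_y$ is decreasing.
\item Both directions are in $B$. If $e\notin S$ and $X\subseteq\{o\}$, then $F$ does not depend on $S\cap Y$, and \eqref{eq:slices} applies. Otherwise the term with $K_1$ dominates.
\item One direction is in $B$ and the other is in $U\cup\{a,e\}$. The term with $K_2$ dominates.
\item One direction is $e$ and the other is in $U\cup\{a\}$. The slack is zero if $S\cap Y=\varnothing$, and is a derivative of $h_y$ if $S\cap Y=\{y\}$.
\item Both directions are in $U$. The slack is zero or a slack of $-\eta_y$.
\item The directions are $a$ and $p\in U$. The slack is $s_p(Z)$ or $s_p(Z)-\partial_p\eta_y$.
\end{itemize}
Extend $F$ to $2^E$ by Lemma~\ref{lem:build}(a). Claim (1) and the integrality statement are now clear.

\emph{The equations.} Let $g\in L(F)$, and write $T=X\cup Z\cup\{e\}$. Both $F(T)$ and $F(Ta)$ are modular in $X$, so the same is true for $g$. Therefore $\Delta_{ap}g(T)=\sigma_p(Z)$ whenever $p\notin X$.

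Fix $y\in Y$ and put $\tilde\eta(X,Z)=-\partial_yg(T)$, so that $\partial_p\tilde\eta=\Delta_{yp}g(T)$. Expanding $\partial_pg(T)-\partial_pg(Tay)$ in two ways gives
\[
\sigma_p(Z)+\Delta_{yp}g(Ta)=\partial_p\tilde\eta(X,Z)+\Delta_{ap}g(Ty).
\]
For $F$ we have $\Delta_{yp}F(Ta)=0$, $\Delta_{yp}F(T)=\partial_p\eta_y$, and $\Delta_{ap}F(Ty)=s_p(Z)-\partial_p\eta_y$. Consequently, at each $(X,Z)$,
\begin{equation}\label{eq:forced}
\partial_p\eta_y=0\ \Longrightarrow\ \partial_p\tilde\eta=0,\qquad\qquad
\partial_p\eta_y=s_p(Z)\ \Longrightarrow\ \partial_p\tilde\eta=\sigma_p(Z).
\end{equation}

Suppose that $y$ handles the equation $s_I(Z)=s_J(Z)$, and drop $Z$ from the notation. The function $\eta_y$ vanishes on all subsets of $I$ and of $J$. On supersets of $I$ and of $J$, it has $\partial_p\eta_y=s_p$ for $p\in I\cup J$. So \eqref{eq:forced} yields
\[
\tilde\eta(I)=\tilde\eta(\varnothing)=\tilde\eta(J),\qquad
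\tilde\eta(I)+\sigma_J=\tilde\eta(I\cup J)=\tilde\eta(J)+\sigma_I.
\]
Hence $\sigma_I=\sigma_J$ at $Z$.

Suppose next that $y$ corresponds to $p\in U$. Then $\sigma_p(Z)=\tilde\eta(\{p\},Z)-\tilde\eta(\varnothing,Z)$ by \eqref{eq:forced}. If the edge from $Z$ to $Zi$ is flat for $\phi_p$, then $\Delta_{yi}F(T)=\partial_ih_y(T)=0$ for all $X$. So $\tilde\eta(X,Z)=\tilde\eta(X,Zi)$, and therefore $\sigma_p(Z)=\sigma_p(Zi)$.

Finally, the squares with directions $a,e$ that avoid $Y$ are tight, so
\[
\sigma_o(Z)=\Delta_{ao}g(Z)=g(Za)+g(Zo)-g(Zao)-g(Z).
\]
The first three terms on the right are modular in $Z$ by \eqref{eq:slices}.
\end{proof}

To carry out a long computation in bounded width, we pass values along a Hamiltonian path.

\begin{lemma}\label{lem:gray}
Let $B=B'\sqcup D$ and $\ell=2^{|D|}$. There is an ordering $T_1,\dots,T_\ell$ of $2^D$ with the following property. For any two unknowns $s_p,s_q$ of a local system on $2^B$, the equations
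\[
s_p(Z\cup T_t)=s_q(Z\cup T_{t+1})\qquad(Z\subseteq B',\ 1\le t<\ell)
\]
can be imposed by increasing the width by $3$. Non-negative solutions that satisfy these equations extend to non-negative solutions of the larger system.
\end{lemma}

\begin{proof}
Identify $D$ with $\{1,\dots,|D|\}$ and take the reflected Gray code \cite[\S7.2.1.1]{Knu}. This is the Hamiltonian path of $2^D$ whose edges join $T$ to $Tj$ when $j=1$ or $j=\min T+1$. Split its edges into three matchings, according to whether $j=1$, $j$ is even, or $j\ge3$ is odd.

Fix one matching. We claim that if $T$ is a lower endpoint and $Ti$ is an upper endpoint, then they are matched. This is clear for $j=1$. In the other two cases, the minima of all endpoints have the same parity, and the upper endpoints are those containing the successor of their minimum. If $i<\min T$, then $i+1\in T$, so $i=\min T-1$ has the wrong parity. Thus $\min Ti=\min T$, and $i=\min T+1$ as claimed.

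Let $\psi(T)$ be $2|T|+1$ at lower endpoints, $2|T|-1$ at upper endpoints, and $2|T|$ elsewhere. Then $\phi(Z\cup T)=|Z|+\psi(T)$ is increasing, and its flat edges are exactly the copies of the matching. Introduce an unknown with this function $\phi$ for each of the three matchings. For each edge $T_tT_{t+1}$, equate the unknown of its matching with $s_p$ at $Z\cup T_t$ and with $s_q$ at $Z\cup T_{t+1}$. This adds at most two sum equations at each set. Unused values of the new unknowns can be taken to be zero.
\end{proof}

\subsection{Prescribing a face}
Let $H\ge2$ be an integer. A function has \emph{height at most $H$} if each of its values is a quotient of two integers of absolute value at most $H$.

\begin{theorem}\label{thm:extend}
There is a constant $c_0$ such that, for every integer $c\ge\log_2\log_2H+c_0$, every non-modular submodular function $f$ on $2^{[n]}$ of height at most $H$ is the restriction of an irreducible function on $2^{[n+c]}$.
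\end{theorem}

\begin{proof}
Write $H-f(Z)=p_Z/q_Z$ with integers $0\le p_Z\le2H^2$ and $1\le q_Z\le H$. Take $D$ as small as possible so that $\ell=2^{|D|}$ satisfies $2^\ell>2H^2$. Then $|D|\le\log_2\log_2H+O(1)$.

We build a local system on the sets $Z\cup T$ with $Z\subseteq[n]$ and $T\subseteq D$. The choice $\phi_o(Z\cup T)=|Z|$ makes the output $s_o$ a function of $Z$ alone. A second unknown $u$ is required to be constant.

Let $\beta_1,\dots,\beta_\ell$ be the binary digits of $q_Z$, with the most significant first. Using Lemma~\ref{lem:gray}, impose on two further unknowns $w,w'$ the equations
\[
w(Z\cup T_1)=0,\qquad w'=2w+\beta_ts_o\ \text{ at }Z\cup T_t,\qquad w'(Z\cup T_t)=w(Z\cup T_{t+1}).
\]
They give $w'(Z\cup T_\ell)=q_Zs_o(Z)$. Compute $p_Zu$ in the same way, and equate the two results at $Z\cup T_\ell$.

This system has bounded width. Every solution satisfies $s_o=u\cdot(H-f)$, and there is a non-negative solution with $u=1$. Proposition~\ref{prop:realize} gives a submodular function on $n+|D|+O(1)$ elements that equals $f-H$ on $2^{[n]}$ and is rigid there. Apply Lemma~\ref{lem:extract}, add the constant $H$, and enlarge the ground set if necessary.
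\end{proof}

\begin{corollary}\label{cor:sharp}
Let $n\ge3$ and $k\ge4n^2$. Let $c(n,k)$ be the least $c$ such that every lattice deformed permutahedron of positive dimension in $[0,k]^n$ is a $c$-fold top face of an indecomposable one. Then
\[
\log_2\log_2k-6\ \le\ c(n,k)\ \le\ \log_2\log_2k+O(1).
\]
\end{corollary}

\begin{proof}
The submodular function of such a polytope has height at most $kn\le k^2$, so the upper bound follows from Theorem~\ref{thm:extend}.

For the lower bound we need a crude count of rays. We use the standard description of a face by a single integer functional~\cite{Stu}; see~\cite{ELS} for exponential bounds of this kind for other sparse systems. Consider an irreducible $f$ on $m$ elements, and let $N=2^m$. At most $N$ tight squares suffice to define $L(f)$. The sum of their slacks vanishes, within the cone, exactly on the ray of $f$. Its coefficient vector lies in $\Z^N$ and has $1$-norm at most $4N$. Hence $t_m\le2^N\binom{5N}{N}\le2^{6N}$.

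Now put $w=\lfloor k/(2n)\rfloor$, so that $w+1\ge\sqrt k$. Consider the functions
\[
f_y(S)=w|S|(2n-|S|)+y(S),
\]
where $y\colon2^{[n]}\to\{0,\dots,w\}$ vanishes on $\{1,2\}$ and on all sets of size at most $1$. The first term has slack $2w$ on every square, so $f_y$ is submodular. Also $0\le\partial_if_y\le2nw\le k$, so its polytope lies in $[0,k]^n$. Since $\Delta_{12}f_y(\varnothing)=2w$, a relation $f_y\equiv\lambda f_{y'}$ forces $\lambda=1$ and then $y=y'$. Different choices of $y$ therefore need different rays. With $c=c(n,k)$ we obtain
\[
k^{2^{n-3}}\le(w+1)^{2^n-n-2}\le t_{n+c}\le2^{6\cdot2^{n+c}},
\]
so $48\cdot2^c\ge\log_2k$.
\end{proof}

If only the normal fan is prescribed, we may choose a convenient function in its deformation cone, and its height no longer matters.

\begin{theorem}\label{thm:fans}
Every deformed $n$-permutahedron of positive dimension is normally equivalent to a $c$-fold top face of an indecomposable one, with $c\le2\log_2n+O(1)$.
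\end{theorem}

\begin{proof}
Let $\mathcal T_0$ be the set of tight squares of the given polytope. Modulo modular functions, the functions with slack $0$ on $\mathcal T_0$ and at least $1$ elsewhere form a non-empty pointed polyhedron. Let $f$ be a vertex, and let $\mathcal T_1$ be the set of squares where it has slack $1$. Then $f$ has the required normal fan, and any function with slack $0$ on $\mathcal T_0\cup\mathcal T_1$ is modular.

Take $|D|=\lceil2\log_2n\rceil$. Assign a pair $\{i_T,j_T\}\subseteq[n]$ to each $T\subseteq D$ so that all pairs occur. As in the proof of Theorem~\ref{thm:extend}, let $s_o$ depend on $Z$ alone, and let $u$ be constant.

Introduce three more unknowns $s_1,s_2,s_3$, associated with $A=\{i_T\}$, $\{j_T\}$ and $\{i_T,j_T\}$ respectively. For each, take $\phi(Z\cup T)=|Z\ssm A|+(n+1)|T|$, whose flat edges are those with direction in $A$. Equate the unknown with $s_o$ wherever $A\subseteq Z$. Its value at $Z\cup T$ is then $s_o(Z\cup A)$.

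If the square at $Z$ with directions $i_T,j_T$ is in $\mathcal T_0$, impose $s_o+s_3=s_1+s_2$ at $Z\cup T$. If it is in $\mathcal T_1$, impose $s_o+s_3=s_1+s_2+u$. In every solution, $s_o+uf$ then has slack $0$ on $\mathcal T_0\cup\mathcal T_1$, so $-s_o\equiv uf$. There is a non-negative solution with $u=1$ and $s_o=\max f-f$. Proposition~\ref{prop:realize} and Lemma~\ref{lem:extract} finish the proof.
\end{proof}

\section{Many seeds for a pair of rays}\label{sec:seeds}

The $i$th coordinates of the vertices of the polytope of $f$ are the numbers $\partial_if(S)$. In this notation, \cite[Definition~3.6]{LPP} reads as follows. We count seeds up to scaling, and so write $\lambda$ for the seed $(\lambda,1)$.

\begin{definition}
Let $f,g$ be irreducible functions on $2^{[n]}$. A number $\lambda>0$ is a \emph{seed} of $(f,g)$ if, for some $i\in[n]$, it is a breakpoint of the piecewise affine function
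\[
\varphi_i(\lambda)=\min_{S\subseteq[n]\ssm\{i\}}\bigl(\lambda\,\partial_if(S)-\partial_ig(S)\bigr).
\]
\end{definition}

By \cite[Proposition~3.8]{LPP}, each seed $\lambda$ gives a ray of $\SC_{n+1}$ whose top and bottom faces are translates of the polytopes of $\lambda f$ and $g$. Different seeds give different rays, since the relative size of these faces determines $\lambda$.

To obtain many seeds, we want almost all of the $2^{n-1}$ lines defining $\varphi_i$ to appear on its graph. We must therefore control $f$ and $g$ on almost all sets, whereas Theorem~\ref{thm:extend} controls only a small fraction. We remove this obstacle first.

\subsection{Prescribing almost all values}

\begin{proposition}\label{prop:most}
There is a constant $c_1$ with the following property. Let $W$ be a disjoint union of eight blocks of size $b$, and let $E$ be disjoint from $W$. Let
\[
d(X\cup Z)=d_0(Z)+\sum_{j\in X}d_j(Z)\qquad(X\subseteq W,\ Z\subseteq E),
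\]
where $d_0$ is submodular and not modular, and each $d_j$ with $j\in W$ is submodular and decreasing. Suppose that $d$ has height at most $H$, where $H\ge|E|$, and that $b\ge\log_2\log_2H+c_1$. Then some irreducible function on $2^{W\cup E}$ agrees with $d$ on all sets that contain no block.
\end{proposition}

\begin{proof}
The function $d$ is submodular. We take $c_1\ge2$, so that $b\ge2$. Name the blocks $W_*$ and $W_k$ for $k\in\Z/7\Z$.

\emph{Creating a modular interval.} Apply Lemma~\ref{lem:build}(b) with $R=W_*$ and
\[
G(X\cup Z)=d(W_*\cup Z)+2H(1+|Z|)\qquad(X\subseteq W\ssm W_*,\ Z\subseteq E).
\]
This function is positive and increasing, and the difference $d(W_*\cup\cdot)-G$ equals $\sum_{j\in X}d_j(Z)-2H(1+|Z|)$, which is submodular. We obtain a submodular function $d'$ of height $H^{O(1)}$ such that:
\begin{enumerate}
\item[(i)] $d'(W_*\cup Z)$ is modular in $Z\subseteq E$;
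\item[(ii)] for $j\in W$, the derivative $\partial_jd'(S)$ depends only on $S\cap(W_*\cup E)$;
\item[(iii)] for $j\in W_*$, this derivative is not constant.
\end{enumerate}

\emph{Attaching seven irreducible functions.} For $k\in\Z/7\Z$, put
\[
R_k=W_k\cup W_{k+3},\qquad J_k=W_*\cup W_{k+1},\qquad C_k=W_{k+2},\qquad A_k=R_k\cup J_k\cup C_k\cup E.
\]
Then $R_l\subseteq A_k$ holds only for $l=k$. If $c_1$ is large enough, Theorem~\ref{thm:extend} gives an irreducible function $F_k$ on the subsets of $J_k\cup C_k\cup E$ that agrees with $d'$ on the subsets of $J_k\cup E$.

Let $F=d'$ on the sets containing no $R_k$. For a large constant $K$, let
\[
F(R_k\cup S)=F_k(S)-K\bigl(1+|S\ssm J_k|\bigr)\qquad(S\subseteq J_k\cup C_k\cup E).
\]
This defines $F$ on a down-set. Each square in it either consists of sets containing no $R_k$, or lies in some $2^{A_k}$. To treat the latter squares, we apply Lemma~\ref{lem:build}(b) with $G_k(S)=d'(R_k\cup S)-F(R_k\cup S)$. For large $K$, this function is positive, and increasing in all directions outside $J_k$. For $j\in J_k$, property (ii) gives
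\[
\partial_jG_k(S)=\partial_jF_k(S\ssm C_k)-\partial_jF_k(S)\ge0.
\]
So all slacks are non-negative, and we extend $F$ by Lemma~\ref{lem:build}(a).

\emph{Rigidity.} Let $\mathcal U$ be the family of sets containing no block. On $\mathcal U$ we have $F=d$. Take $g\in L(F)$. As $F_k$ is irreducible, $g(R_k\cup\cdot)\equiv\lambda_kF_k$ for some $\lambda_k$.

Let $j\in J_k$ and $S\subseteq(J_k\cup E)\ssm\{j\}$. Then $\partial_jF(S)=\partial_jF(R_k\cup S)$, and hence
\[
\partial_jg(S)=\partial_jg(R_k\cup S)=\lambda_k\,\partial_jd'(S)+\kappa_{j,k},
\]
where $\kappa_{j,k}$ does not depend on $S$. Taking $j\in W_*$ and using (iii), we see that all $\lambda_k$ have the same value $\lambda$.

Put $h=g-\lambda F$, which lies in $L(F)$. The sets $J_k$ cover $W$. So for each $j\in W$, the derivative $\partial_jh$ is constant on the subsets of $(W_*\cup E)\ssm\{j\}$. In particular, $h(W_*\cup Z)-h(Z)$ is constant, and (i) shows that $h$ is modular on $2^E$. If $X\cup Z\in\mathcal U$, then $F$ is modular on the interval from $Z$ to $X\cup Z$. Therefore
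\[
h(X\cup Z)=h(Z)+\sum_{j\in X}\partial_jh(Z)=h(Z)+\sum_{j\in X}\partial_jh(\varnothing).
\]
So $F$ is rigid on $\mathcal U$. Since $d_0$ is not modular, Lemma~\ref{lem:extract} applies.
\end{proof}

\subsection{Upper and lower bounds on the number of seeds}
We start from two functions $-1/v$ and $-v$, whose derivatives in most directions lie on a hyperbola. Proposition~\ref{prop:most} makes them irreducible at the price of losing control of a few values. Submodularity will bound the effect of these values.

\begin{theorem}\label{thm:seeds}
For $n$ sufficiently large,
\[
(n-65\log_2n)\,2^{n-1}\ \le\ \Lambda_n\ \le\ n\,(2^{n-1}-1).
\]
\end{theorem}

\begin{proof}
A minimum of $2^{n-1}$ affine functions has at most $2^{n-1}-1$ breakpoints, which gives the upper bound.

\emph{The model pair.} Let $b=\lceil4\log_2n\rceil$ and $m=16b$. Split $[n]=V\sqcup W\sqcup B$, where each of $V$ and $W$ consists of eight blocks of size $b$. Let $M$ contain exactly one element of each of the sixteen blocks.

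Assign the first $|B|$ primes $\gamma_i$ to the elements $i\in B$, and put
\[
\gamma(Z)=\prod_{i\in Z}\gamma_i,\qquad\Gamma=\gamma(B)\le2^{n^2},\qquad\eps=\frac1{20\Gamma^2}.
\]
Give the elements $j\in V\cup W$ weights $\omega_j$ that are distinct powers of $\eps$. The exponents lie in $\{1,\dots,m\}$ for $j\notin M$, and in $\{3m+1,\dots,3m+16\}$ for $j\in M$. Writing $\omega(X)=\sum_{j\in X}\omega_j$, define
\[
v(S)=\frac{1+\omega(S\cap W)}{1-\omega(S\cap V)}\;\gamma(S\cap B),\qquad f_0=-\frac1v,\qquad g_0=-v.
\]

We have $g_0(S)=-(1+\omega(S\cap W))\,w(S\ssm W)$, where $w$ is a product of positive, increasing, supermodular functions. So $w$ is increasing and supermodular, and it is not modular since $|B|\ge2$. Thus $g_0$ has the form required in Proposition~\ref{prop:most}. The same holds for
\[
f_0([n]\ssm S)=-\bigl(1-\omega(V)+\omega(S\cap V)\bigr)\cdot\frac{\gamma(S\cap B)}{\Gamma\,\bigl(1+\omega(W)-\omega(S\cap W)\bigr)},
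\]
with $V$ in place of $W$. Both functions have height at most $H=2\Gamma\eps^{-4m}$, and $\log_2H=O(n^3)$. So the proposition applies for large $n$. It yields irreducible functions $f$ and $g$ such that
\begin{itemize}
\item $g=g_0$ on the sets that contain no block of $W$;
\item $f=f_0$ on the sets that meet every block of $V$.
\end{itemize}

\emph{Separation of values.} Adding an element $j\in V\cup W$ increases $\ln v$ by an amount between $\omega_j/2$ and $2\omega_j$. It follows that
\begin{equation}\label{eq:range}
\gamma(S\cap B)\le v(S)\le e^{3\eps}\gamma(S\cap B).
\end{equation}
Let $S\ne S'$. If they agree on $B$, and $j$ is the element of largest weight on which they differ, then
\[
|\ln v(S)-\ln v(S')|\ge\frac{\omega_j}2-\frac{2\eps\omega_j}{1-\eps}\ge\frac{\omega_j}4.
\]
If they differ on $B$, then $\gamma(S\cap B)$ and $\gamma(S'\cap B)$ are distinct positive integers at most $\Gamma$. The same quantity is then at least $1/(2\Gamma)-3\eps\ge\eps$.

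In particular, $v$ is injective. Put $\delta=\eps^m/4$ and $\theta=\eps^{3m}$, and say that $S$ and $S'$ are \emph{close} if they differ only in $M$. Then
\begin{equation}\label{eq:gap}
|\ln v(S)-\ln v(S')|\ \begin{cases}\le\theta&\text{if $S,S'$ are close,}\\ \ge\delta&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad\ln\cosh\delta\ge\frac{\delta^2}4>\theta.
\end{equation}

\emph{The lines.} Fix $i\in B$ and substitute $\lambda=\gamma_i\mu$. Up to the factor $\gamma_i-1$, the function $\varphi_i$ is the minimum of the lines
\[
\ell_S(\mu)=\frac{\gamma_i\mu\,\partial_if(S)-\partial_ig(S)}{\gamma_i-1}\qquad(i\notin S).
\]
For the model pair $(f_0,g_0)$, this expression equals $\mu/v(S)+v(S)$.

Let $S^+=S\cup M$ and $S^-=S\ssm M$. The set $S^+$ meets every block and $S^-$ contains none. By submodularity,
\[
\partial_if(S)\ge\partial_if(S^+)=\partial_if_0(S^+),\qquad\partial_ig(S)\le\partial_ig(S^-)=\partial_ig_0(S^-).
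\]
So for all $S\not\ni i$ and $\mu>0$,
\begin{equation}\label{eq:lines}
\ell_S(\mu)\ \ge\ \frac{\mu}{v(S^+)}+v(S^-)\ \ge\ e^{-\theta}\Bigl(\frac\mu{v(S)}+v(S)\Bigr).
\end{equation}

Call $S$ \emph{good} if $S^+$ contains no block of $W$ and $S^-$ meets every block of $V$. If $S$ is good, then $\ell_{S'}(\mu)=\mu/v(S')+v(S')$ for all $S'$ close to $S$.

We claim that a good set $S$ is the unique minimizer at $\mu=v(S)^2$. At this point $\ell_S(\mu)=2v(S)$, and
\[
\frac{\mu}{v(S')}+v(S')=2v(S)\cosh\bigl(\ln v(S')-\ln v(S)\bigr).
\]
If $S'\ne S$ is close to $S$, then $\ell_{S'}(\mu)>2v(S)$ because $v$ is injective. If $S'$ is not close to $S$, then \eqref{eq:gap} and \eqref{eq:lines} give $\ell_{S'}(\mu)\ge2v(S)e^{-\theta}\cosh\delta>2v(S)$. This proves the claim.

\emph{Counting breakpoints.} Fix also $Z\subseteq B\ssm\{i\}$. Among the $2^m$ sets with $S\cap B=Z$, each block prevents a fraction $2^{1-b}$ from being good. So at least $(1-2^{5-b})2^m$ of them are good. By the claim, there is a breakpoint strictly between any two consecutive values $\gamma_iv(S)^2$ given by these good sets.

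By \eqref{eq:range}, these breakpoints lie between the integer $q=\gamma_i\gamma(Z)^2\le\Gamma^2$ and $e^{6\eps}q<q+1$. By unique factorization, $q$ determines $(i,Z)$. Breakpoints found for different pairs $(i,Z)$ are therefore distinct, and $(f,g)$ has at least
\[
(n-m)\,2^{n-m-1}\bigl((1-2^{5-b})2^m-1\bigr)
\]
seeds. Since $m\le64\log_2n+16$ and $2^{-b}\le n^{-4}$, the lower bound follows.
\end{proof}

\begin{remark}
The series $\sum_n2^{-n}\log_2\Lambda_n$ converges. So using every seed in the recursion of~\cite{LPP}, from a fixed initial family of at least two pairwise fertile rays, can improve the exponent of the lower bound only by a constant factor. Its authors expected this.
\end{remark}

The other limit on that recursion is the supply of fertile pairs. Let $u_n$ be the largest size of a family of rays of $\SC_n$ in which all ordered pairs are fertile. It is conjectured in \cite[Conjecture~3.23]{LPP} that $u_n/t_n\to1$. We cannot prove this, but its logarithmic form has a short proof.

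\begin{proposition}
We have $\log_2u_n=(1-O(n^{-1/2}))\log_2t_n$.
\end{proposition}

\begin{proof}
For each ray $f$, choose $i$ such that $\partial_if$ is not constant. Record $i$ and the down-set on which $\partial_if$ is maximal. If $f$ and $g$ have the same record, then $\varphi_i$ has slope $\max\partial_if$ for small $\lambda>0$ and slope $\min\partial_if$ for large $\lambda$. So $(f,g)$ is fertile.

Kleitman~\cite{Kle} proved that $2^{[n]}$ has $2^{(1+o(1))\binom n{\lfloor n/2\rfloor}}$ down-sets. Hence there are $2^{O(2^n/\sqrt n)}$ records, and $\log_2u_n\ge\log_2t_n-O(2^n/\sqrt n)$. We conclude using $\log_2t_n\ge2^{n-2}$, which holds for large $n$ by \cite[Theorem~3.27]{LPP}.
\end{proof}

Unlike Corollary~\ref{cor:sharp} and Theorem~\ref{thm:seeds}, Theorem~\ref{thm:fans} comes with no matching bound.

\begin{question}
Does Theorem~\ref{thm:fans} hold with $c$ bounded independently of $n$?
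\end{question}

\appendix

\section{Beyond rays: the Hilbert basis of $\SC_n$}\label{sec:hilbert}

Lattice deformed permutahedra correspond to integer-valued submodular functions. Call such a function \emph{$\Z$-irreducible} if it is not modular and is not the sum of two non-modular integer-valued submodular functions. Then $z_n$ counts the $\Z$-irreducible functions on $2^{[n]}$ modulo modular functions. Every non-modular integer-valued submodular function is a sum of $\Z$-irreducible ones, by induction on its total slack.

\begin{theorem}\label{thm:hilbert}
There is a constant $\alpha>0$ such that, as $n\to\infty$,
\[
\alpha\,4^n\ \le\ \log_2z_n\ \le\ (1+o(1))\,4^n.
\]
\end{theorem}

\begin{proof}
The upper bound uses the standard determinant argument, as in~\cite{HY,Csi}. Put $N=2^n$, and normalize functions to vanish on all sets of size at most $1$. The cone is then pointed, and its inequalities have integer coefficient vectors of Euclidean norm at most $2$. By Cramer's rule and Hadamard's inequality, each ray has an integer generator with entries of absolute value at most $2^N$.

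By Carath\'eodory's theorem, a $\Z$-irreducible function is a non-negative combination of at most $N$ of these generators. No coefficient exceeds $1$, since otherwise a generator could be split off. So the entries have absolute value at most $N2^N$, and $z_n\le(2N2^N+1)^N$.

For the lower bound, use Lemma~\ref{lem:gray} with $B=D$ and $\ell=2^{|D|}$. Consider a local system with unknowns $x,v,v',w,w'$ and equations
\[
v'=v+x,\qquad w'=2w,\qquad v'(T_t)=v(T_{t+1}),\qquad w'(T_t)=w(T_{t+1}),
\]
together with $v(T_1)=0$ and $v'(T_\ell)=w'(T_\ell)$. The output is an extra unknown that we set to zero. The width $r$ is an absolute constant, and every solution satisfies
\begin{equation}\label{eq:knapsack}
x(T_1)+\dots+x(T_\ell)=2^\ell\,w(T_1).
\end{equation}
Choose $|D|=n-3r-2$, so that the ground set in Proposition~\ref{prop:realize} has $n$ elements.

Let $\xi\colon2^D\to\Z_{\ge0}$ have sum $2^\ell$. There is a non-negative integer solution with $x=\xi$ and $w(T_1)=1$. Let $F$ be the integer-valued function given by Proposition~\ref{prop:realize}, and write it as a sum of $\Z$-irreducible functions $G_k$.

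Each $G_k$ lies in $L(F)$, so $\sigma(G_k)$ solves the system. Its entries are slacks of $G_k$, and so are non-negative integers. These solutions add up to $\sigma(F)$. Hence exactly one of them has $w(T_1)=1$. The others have $w(T_1)=0$, and so $x=0$ by \eqref{eq:knapsack}. Thus one of the $\Z$-irreducible functions $G_k$ has $x=\xi$.

The map $\sigma$ does not depend on $\xi$ and vanishes on modular functions. Different choices of $\xi$ therefore give different classes of $\Z$-irreducible functions, and
\[
z_n\ \ge\ \binom{2^\ell+\ell-1}{\ell-1}\ \ge\ \Bigl(\frac{2^\ell}{\ell}\Bigr)^{\ell-1}=2^{(1-o(1))\ell^2}.
\]
Since $\ell=2^{n-3r-2}$, this proves the lower bound.
\end{proof}

\end{document}
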